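\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\isu}{\mathit{isuEss}}
\newcommand{\tL}{\widetilde{L}}

\begin{document}

\title{A Short Proof of the Bounds on Interventional\\
Markov Equivalence Classes of Random Order DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observations and interventions identify a causal directed acyclic graph (DAG) only up to an equivalence class. For random order DAGs of constant density, Katz, Shanmugam, Squires and Uhler bounded the limits of four measures of the size of this class. We give a short proof of their main theorem that does not use Meek rules. Deleting the vertices after the $n$th maps the class of a large DAG onto the class of the smaller one, and each measure changes by at most the number of deleted edges that lie in no v-structure. One expectation then gives all the error bounds, including an additional one for the logarithm of the class size. We take the class size after $r$ interventions to be the smallest attainable one, as the original proof does implicitly. We show that the original wording of this definition admits counterexamples.
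\end{abstract}

\section{Introduction}

A causal DAG is usually not determined by the conditional independences it entails. The DAGs that remain possible form its \emph{Markov equivalence class} (MEC), and interventions cut this down to an \emph{interventional Markov equivalence class} (I-MEC). \citet{katz} studied these classes for randomly ordered Erd\H{o}s--R\'enyi graphs of constant density. Their main theorem concerns the number of unoriented edges, the number of interventions needed for identification, the $\log$-size of the class, and the probability of identification. It bounds the limits of these metrics in terms of their expectations at a finite number $n$ of vertices and an exponentially small error $\epsilon_n$.

Their proof adds one vertex at a time and inspects the four Meek rules to see which edges can become oriented. It therefore depends on the theorem that these rules find every identifiable orientation \citep{meek}. Monotonicity and gap bounds are then established metric by metric, through four lemmas and nine intermediate theorems.

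We work with the members of the class rather than with a procedure for orienting edges. This gives the following.
\begin{enumerate}[itemsep=0pt]
\item The main theorem follows from two lemmas of a few lines each. The only result we import is the description of equivalence by skeletons and v-structures. No orientation rules, chain components or covered edge reversals are needed.
\item All four metrics satisfy one deterministic inequality, \eqref{eq:sandwich} below. In particular the expected $\log$-size is also within $\epsilon_n$ of its limit. \citet{katz} bound that limit only by the expected number of unoriented edges.
\item For $r\geq1$ interventions, the original definition of the class size depends on an unspecified choice, and one of the stated inequalities fails for some choices. We use the reading on which the original proof relies. Section~\ref{sec:discussion} treats the literal reading.
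\end{enumerate}

Section~\ref{sec:main} contains the entire proof of the main theorem. The appendix concerns only item~3.

\medskip
\noindent\textbf{Related Work:} The coupling and the probability computed in Lemma~\ref{lem:mean} are due to \citet{katz}, whose results we number as in the arXiv version. They also extend the members of a class by a sink when proving their Theorems~2(b) and~5, justifying this through Meek rules. That attaching or deleting a sink preserves observational equivalence is elementary, and is recorded, for example, by \citet[Lemma~8]{burkovskaya}. A related restriction property of essential graphs is given by \citet[Lemma~3.1]{schubert}. Our contribution is to notice that the interventional form of this fact, proved directly, is all the structure the theorem needs.

Other random models have been studied since. \citet{schmid} count the edges that lie in no v-structure and bound the MEC size for uniformly random DAGs. \citet{jahn} prove lower bounds for sparse random DAGs. \citet{engel} treat preferential attachment DAGs by following an essential graph algorithm as sinks are added. We know of no proof of the theorem considered here other than the original one.

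\section{Preliminaries and Definitions}

\subsection{Random Order DAG Model}

Fix $0<\rho<1$ and put $q=1-\rho(1-\rho)$. A \emph{random order DAG} is an Erd\H{o}s--R\'enyi graph with edge probability $\rho$, oriented along an independent uniform ordering of its vertices. Our metrics do not depend on labels, so we may name each vertex by its position in the ordering.

Let $G$ be the random DAG on $\N=\{1,2,\dots\}$ that contains each edge $i\to j$ with $i<j$ independently with probability $\rho$. Let $G_n$ be its subgraph induced by $[n]=\{1,\dots,n\}$. This couples the random order DAGs of all sizes, and all limits below refer to this coupling.

\subsection{Interventional Markov Equivalence}

The \emph{skeleton} of a DAG is its underlying undirected graph. A \emph{v-structure at $j$} is a pair of edges $i\to j\leftarrow k$ with $i$ and $k$ distinct and nonadjacent.

Suppose we have observational data and one single-node intervention at each vertex of a set $S$ of \emph{targets}. Two DAGs are then equivalent if and only if they have
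\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the same skeleton,
\item the same v-structures, and
\item the same orientation of every edge with an endpoint in $S$.
\end{enumerate}
For $S=\emptyset$ this is the criterion of \citet{verma}. In general it is Theorem~10(iv) of \citet{hauser} for the family $\{\emptyset\}\cup\{\{s\}:s\in S\}$. Their third condition asks that the skeletons still agree after the edges into any one $s\in S$ are deleted, which given (i) is the same as (iii).

For finite $S\subset\N$, let $\cC_n(S)$ be the equivalence class of $G_n$, where targets outside $[n]$ are ignored. Let $U_n(S)$ be the set of edges of $G_n$ that are reversed in at least one member of $\cC_n(S)$. By definition, these are the unoriented edges of the interventional essential graph. Both $\cC_n(S)$ and $U_n(S)$ can only shrink when $S$ grows.

\subsection{Metrics of Interest}

For an integer $r\geq0$, the metrics are:
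\begin{enumerate}[itemsep=0pt]
\item $X_n(r)=\min_{|S|\leq r}|U_n(S)|$, the fewest unoriented edges that $r$ interventions can leave;
\item $I_n=\min\{|S|:U_n(S)=\emptyset\}$, the number of interventions needed to identify $G_n$;
\item $L_n(r)=\min_{|S|\leq r}|\cC_n(S)|$, the smallest class size that $r$ interventions can leave (see Section~\ref{sec:discussion});
\item $\isu_n(r)$, the indicator of the event $X_n(r)=0$.
\end{enumerate}
Taking $r=0$ gives the observational metrics. The subscript $\infty$ denotes the limit as $n\to\infty$.

\section{Main Results}\label{sec:main}

The following is Theorem~1 of \citet{katz}, together with the additional bound \eqref{eq:extra}.

\begin{theorem}\label{thm:main}
Almost surely, all four metrics have finite limits. For all $n\geq1$ and $r\geq0$,
\begin{align*}
\E[X_n(r)] &\leq \E[X_\infty(r)] \leq \E[X_n(r)]+\epsilon_n,\\
\E[I_n] &\leq \E[I_\infty] \leq \E[I_n]+\epsilon_n,\\
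\E[\log_2L_n(r)] &\leq \E[\log_2L_\infty(r)] \leq \E[X_\infty(r)],\\
\E[\isu_n(r)] &\geq \E[\isu_\infty(r)] \geq \E[\isu_n(r)]-\epsilon_n,
\end{align*}
where
\begin{equation}\label{eq:eps}
\epsilon_n=\sum_{i\geq n}\rho\, i\,q^{i-1}
=\frac{q^n}{\rho(1-\rho)^2}+\frac{n\,q^{n-1}}{1-\rho}.
\end{equation}
Moreover,
\begin{equation}\label{eq:extra}
\E[\log_2L_\infty(r)]\leq\E[\log_2L_n(r)]+\epsilon_n.
\end{equation}
\end{theorem}

The closed form in \eqref{eq:eps} comes from differentiating $\sum_{i\geq n}x^i=x^n/(1-x)$ at $x=q$. To prove the theorem, we a)~compare the classes of $G_n$ and $G_m$, b)~identify $\epsilon_n$ as the expected size of a set of edges, and c)~bound the change in every metric by the size of that set.

\subsection{Equivalence Classes under the Coupling}

\begin{lemma}\label{lem:onto}
For all $n\leq m$ and all $S$, deleting the vertices $n+1,\dots,m$ maps $\cC_m(S)$ onto $\cC_n(S)$.
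\end{lemma}

\begin{proof}
Acyclicity and conditions (i)--(iii) pass to induced subgraphs, so the image lies in $\cC_n(S)$.

Conversely, take $H\in\cC_n(S)$ and add the vertices $n+1,\dots,m$ in turn, each with the parents it has in $G$. Each is a sink when added, so the result $H'$ is acyclic. It has the skeleton of $G_m$. The v-structures at a vertex are determined by its parents and the skeleton. Hence those of $H'$ at $j>n$ are those of $G$, and those at $j\leq n$ are those of $H$, which are again those of $G$. Finally, $H'$ reverses the same edges as $H$, and none of these has an endpoint in $S$. Thus $H'\in\cC_m(S)$, and $H'$ maps to $H$.
\end{proof}

\subsection{Edges in No V-Structure}

Let $W_n$ be the set of edges $i\to j$ of $G$ that have $j>n$ and lie in no v-structure of $G$.

\begin{lemma}\label{lem:mean}
$\E|W_n|=\epsilon_n$. In particular, $W_n$ is almost surely finite.
\end{lemma}

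\begin{proof}
Fix $i<j$. If the edge $i\to j$ is present, it lies in a v-structure exactly when some $k\in[j-1]\setminus\{i\}$ is adjacent to $j$ and not to $i$. For each $k$ this has probability $\rho(1-\rho)$. These $j-2$ events and the presence of $i\to j$ are independent, since they depend on disjoint sets of vertex pairs. So $i\to j$ is present and in no v-structure with probability $\rho q^{j-2}$. Summing gives $\E|W_n|=\sum_{j>n}(j-1)\rho q^{j-2}=\epsilon_n$.
\end{proof}

\subsection{Monotonicity and Gap Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n\leq m$. An edge of $G_m$ that is in neither $G_n$ nor $W_n$ lies in a v-structure of $G_m$, so no member of $\cC_m(S)$ reverses it. A member is therefore determined by its restriction to $[n]$ and by which edges of $W_n$ it reverses. With Lemma~\ref{lem:onto}, this gives for every $S$
\begin{equation}\label{eq:key}
U_n(S)\subseteq U_m(S)\subseteq U_n(S)\cup W_n,
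\qquad
|\cC_n(S)|\leq|\cC_m(S)|\leq2^{|W_n|}\,|\cC_n(S)|.
\end{equation}
We claim that if $M_n$ is any of $X_n(r)$, $\log_2L_n(r)$, $1-\isu_n(r)$ and $I_n$, then
\begin{equation}\label{eq:sandwich}
M_n\leq M_m\leq M_n+|W_n|.
\end{equation}
For the first two, minimize the cardinalities in \eqref{eq:key} over $|S|\leq r$. The third equals $\min\{1,X_n(r)\}$, so it inherits \eqref{eq:sandwich} from $X_n(r)$. For $I_n$, the first inclusion in \eqref{eq:key} shows that targets which identify $G_m$ also identify $G_n$. The second shows that targets which identify $G_n$, together with one endpoint of each edge of $W_n$, identify $G_m$.

By \eqref{eq:sandwich}, the sequence $M_m$ is nondecreasing and its limit satisfies $M_n\leq M_\infty\leq M_n+|W_n|$. By Lemma~\ref{lem:mean}, the limit is almost surely finite and
\[
\E[M_n]\leq\E[M_\infty]\leq\E[M_n]+\epsilon_n .
\]
It remains to show that $\E[\log_2L_\infty(r)]\leq\E[X_\infty(r)]$. A member of $\cC_m(S)$ is determined by the subset of $U_m(S)$ that it reverses, so $\log_2|\cC_m(S)|\leq|U_m(S)|$. Minimize over $|S|\leq r$, let $m\to\infty$, and take expectations.
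\end{proof}

\section{Discussion of the Results}\label{sec:discussion}

\citet{katz} word the definition of the class size as
\[
\tL_n(r)=|\cC_n(S_n)|,\qquad\text{where $S_n$ attains the minimum defining } X_n(r),
\]
without saying which minimizer $S_n$ is meant. For $r=0$ this is $L_n(0)$. In the proof of their Theorem~5, however, they bound it above by the size of the class of $G_n$ under targets that were optimized for $G_{n+1}$. That step is valid for $L_n(r)$, which is why we use that definition. It is not valid for $\tL_n(r)$. The following proposition, proved in Appendix~\ref{app}, describes the literal reading.

\begin{proposition}\label{prop:literal}
Let $0<\rho<1$.
\begin{enumerate}[label=\alph*),itemsep=0pt]
\item For every choice of minimizers such that $\tL_\infty(r)$ exists,
\[
\E[\log_2L_n(r)]\leq\E[\log_2\tL_\infty(r)]\leq\E[X_\infty(r)].
\]
\item If ties are always resolved in favor of the smallest class, or always in favor of the largest, then $\tL_\infty(r)$ exists almost surely and
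\[
\E[\log_2\tL_n(r)]\leq\E[\log_2\tL_\infty(r)]+\tbinom n2\epsilon_n.
\]
\item For every choice of minimizers, $\tL_9(1)<\tL_8(1)$ with positive probability.
\item For some choice of minimizers, $\tL_\infty(1)$ exists almost surely and $\E[\log_2\tL_N(1)]>\E[\log_2\tL_\infty(1)]$ for some $N$.
\end{enumerate}
\end{proposition}

Thus the only inequality of the original theorem affected by the wording is the lower bound on the limiting $\log$-size for $r\geq1$. By d), it is false if the minimizers may be chosen freely. We do not determine whether the error term in b) can be dropped for the two particular rules named there. By c), this cannot be done through pathwise monotonicity under the coupling.

\section{Conclusion}

The bounds of \citet{katz} follow from one surjection between equivalence classes and one first moment. The inequality \eqref{eq:sandwich} is deterministic, and the distribution of $G$ enters only through Lemma~\ref{lem:mean}. The theorem therefore holds for any random DAG grown by adding sinks for which $\E|W_1|$ is finite, with $\E|W_n|$ in place of $\epsilon_n$.

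\appendix

\section{Additional Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:literal}}

a) For $m\geq n$ we have $L_n(r)\leq L_m(r)\leq\tL_m(r)\leq2^{|U_m(S_m)|}=2^{X_m(r)}$. Take logarithms, let $m\to\infty$, and take expectations.

\medskip\noindent
b) If $W_n=\emptyset$, then by \eqref{eq:key} neither $|U_m(S)|$ nor $|\cC_m(S)|$ depends on $m\geq n$. Under either rule, $\tL_m(r)$ is then constant for $m\geq n$. Almost surely $W_1$ is finite, so some $W_n$ is empty and the limit exists. For fixed $n$, the event $W_n\neq\emptyset$ has probability at most $\epsilon_n$ by Lemma~\ref{lem:mean}. On that event, use $\log_2\tL_n(r)\leq\binom n2$ and $\log_2\tL_\infty(r)\geq0$.

\medskip\noindent
c) Let $D_t$ be the DAG on $[4+t]$ consisting of the triangle $1\to2$, $2\to3$, $1\to3$ and the star $4\to5,\dots,4\to4+t$. Its class is the product of the classes of these two components. Without interventions, all edges are unoriented, the class of the triangle has $6$ members, and that of the star has $t+1$. The target $2$ orients the whole triangle, by acyclicity. The target $4$ orients the whole star.

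With positive probability, $G_8=D_4$ and vertex $9$ has parent set $\{1,2\}$. In $G_8$ the only optimal target is $4$, which leaves three edges unoriented, so $\tL_8(1)=6$. In $G_9$ the component on $\{1,2,3,9\}$ has five edges. All five are unoriented if it contains no target, as the orderings $3,2,1,9$ and $9,2,1,3$ show. The target $2$ orients all five. Every optimal target therefore leaves exactly the four edges of the star unoriented, and $\tL_9(1)=5$.

\medskip\noindent
d) We first show that the event $B=\{G_7=D_3,\ W_7=\emptyset\}$ has positive probability. For $K\geq8$, let $A_K$ be the event that $G_7=D_3$ and the vertices $8,\dots,K$ have no parents. It has positive probability. Condition on it and fix $i<j$ with $j>K$. There are at least $j-9$ vertices $k\neq i$ with $8\leq k<j$. Independently of the others, each is adjacent to $j$ and not to $i$ with probability at least $\rho(1-\rho)$. Hence
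\[
\E\bigl[\,|W_7|\bigm|A_K\bigr]\leq\sum_{j>K}j\,q^{j-9}.
\]
This is less than $1$ for large $K$, so $\mathbb{P}(B)>0$.

Write $\tL_n^-\leq\tL_n^+$ for the values of $\tL_n(1)$ under the two rules in b). In $D_3$ the targets $2$ and $4$ are both optimal, and they leave classes of sizes $4$ and $6$. So $\tL_\infty^-<\tL_\infty^+$ on $B$. All the logarithms lie between $0$ and the integrable variable $X_\infty(1)$. By dominated convergence,
\[
\lim_{n\to\infty}\E[\log_2\tL_n^+]=\E[\log_2\tL_\infty^+]>\E[\log_2\tL_\infty^-].
\]
Fix $N$ with $\E[\log_2\tL_N^+]>\E[\log_2\tL_\infty^-]$. Resolving ties in favor of the largest class when $n=N$, and of the smallest otherwise, gives the required choice. \qed

\end{document}
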